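# A Short Proof of the Discretization Theorem for Ordered Gradual Covering on a Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short, self-contained proof of the multi-facility discretization theorem of Berman, Kalcsics, Krass and Nickel for the Ordered Gradual Covering Location Problem (OGCLP). The theorem assumes non-negative demands, continuous convex decay functions, and non-negative modeling weights that decrease at exactly one position. It provides an optimal solution in which every facility is an extreme point for a range generated by the solution itself. We select one optimal solution and bound the objective near it from below by a linear function. The theorem then follows by testing two kinds of direction. The same bound gives the single-facility theorem for arbitrary non-negative modeling weights. The resulting candidate sets are finite whenever the set of equilibrium points is finite.

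**Keywords:** Gradual Covering, Ordered Median Function, Finite Dominating Set

## 1 Introduction

In this paper we revisit the question of where facilities need to be placed in the OGCLP. This model, due to Berman, Kalcsics, Krass and Nickel [1], applies the ordered median objective of [6] to the gradually decaying coverage of [2]. The coverage values of the customers are sorted, multiplied by modeling weights $\lambda_1,\dots,\lambda_n$, and added. Since facilities may lie anywhere on the edges, one looks for a Finite Dominating Set (FDS), i.e., a finite set of points containing an optimal solution.

For one facility and convex decay it suffices to cut the edges where full coverage of a customer ends and where two coverage functions meet. Several facilities are harder to treat, because customers served by different facilities may be tied. Indeed, Puerto and Rodríguez-Chía [7] showed that the general ordered $p$-median problem has no FDS of polynomial size, even on paths. Positive results for that problem were obtained by Kalcsics, Nickel and Puerto [5] for weights consisting of a low block followed by a high block, and by Kalcsics [4] for two non-increasing blocks. Tang, Cheng and Ng [8] also extended the result of [5].

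The main discretization result of [1], its Theorem 3.2, carries the two-block theorem over to the OGCLP. It is justified there by changing signs, reversing the weights, and referring to the techniques of [4, 5]. Our goal is a direct proof. The earlier approach moves facilities and follows the actual objective along the way, so it has to account for customers changing their facility or their rank. We instead use one linear lower bound at one optimal solution. Changes of facility and of rank can only increase the objective above this bound, so they need no discussion. A tie-breaking rule among optimal solutions removes the need for a sequence of moves, and nonlinear decay requires no additional work.

Several ingredients are not new. Ranges, extreme points, and the idea of moving either one facility or all facilities tied at the critical position come from [4, 5]. (Our description of those proofs rests on the account in [1] and on recollection.) Lemma 2.1, which we reprove, and the use of the rearrangement inequality for monotone weights appear in [1]. Breaking ties by a strictly concave function is a standard way of selecting an extreme point. Our contribution is to combine these with supporting lines in Lemma 2.2, which reduces the theorem to two short steps.

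The paper is organized as follows. Sections 1.1 and 1.2 fix the notation. Section 2 proves the two lemmas and the single-facility theorem. Section 3 contains the multi-facility results, and Section 4 concludes. Theorems carry the same numbers as in the report version of [1].

### 1.1 Preliminaries

Let $G$ be a connected undirected network with nodes $V=\{v_1,\dots,v_n\}$ and $m$ edges of positive length. We fix an orientation of each edge $e$ and write its points as $x=(e,t)$, where $t\in[0,1]$ is the relative position. For an interior point and small $|\tau|$, we write $x+\tau$ for $(e,t+\tau)$.

Let $d_i(x)$ be the distance from $v_i$ to $x$. On an edge, $d_i$ is the minimum of a strictly increasing and a strictly decreasing affine function. Hence it is concave there and takes each value at most twice.

Node $v_i$ has a demand $w_i\ge0$, radii $0\le l_i<u_i$, and a non-increasing decay function $f_i$ on $[l_i,u_i]$ with $f_i(l_i)=1$ and $f_i(u_i)=0$. Its coverage function is

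$$
c_i(x)=\begin{cases} w_i & \text{if } d_i(x)\le l_i,\\ w_i\,f_i(\min\{d_i(x),u_i\}) & \text{if } d_i(x)>l_i.\end{cases}
$$

We put $L_i=\{x\in G\mid d_i(x)=l_i\}$ and $L=\bigcup_i L_i$. These sets are finite.

### 1.2 OGCLP: Formulation

For $z\in\mathbb R^n$ with sorted entries $z_{(1)}\le\dots\le z_{(n)}$, let $M(z)=\sum_k\lambda_k z_{(k)}$. The OGCLP asks for a set $S=\{x_1,\dots,x_p\}\subset G$ maximizing

$$
g(S)=M\big(c_1(S),\dots,c_n(S)\big),\qquad\text{where } c_i(S)=\max_j c_i(x_j).
$$

**Throughout, $w,\lambda\ge0$ and every $f_i$ is convex and continuous.** Then $g$ is continuous on $G^p$, and $M$ is non-decreasing in each coordinate.

Facilities may coincide. If $p\le n$, a solution with fewer than $p$ distinct points can be completed with unused nodes without decreasing $g$. Our theorems therefore also hold with $p$ distinct points in that case.

An index $b<n$ is a *descent* if $\lambda_b>\lambda_{b+1}$. The descents divide $\{1,\dots,n\}$ into consecutive *blocks*, on each of which $\lambda$ is non-decreasing. We use the rearrangement inequality [3, Theorem 368]: if $\mu_1\le\dots\le\mu_q$ and $y\in\mathbb R^q$, then $\sum_k\mu_k y_{(k)}\ge\sum_k\mu_k y_k$.

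## 2 Single Facility

**Definition 2.1 (Equilibrium points).** For $i\ne k$ with $w_iw_k\neq0$, let $EQ_{ik}$ be the boundary of $\{x\in G\mid c_i(x)=c_k(x)\}$. For all other pairs, $EQ_{ik}=\emptyset$. Let $EQ=\bigcup_{i,k}EQ_{ik}$.

**Theorem 2.1** *Let $p=1$, $w,\lambda\ge0$, and let all $f_i$ be convex and continuous. Then $V\cup L\cup EQ$ contains an optimal location. In particular, it is an FDS whenever $EQ$ is finite.*

The proof rests on two lemmas. We give them for arbitrary $p$, since they are also all that Section 3 needs.

**Lemma 2.1** *The function $c_i$ is convex on each of the open subedges that make up $G\setminus(V\cup L_i)$.*

**Proof**
On such a subedge, $d_i-l_i$ has constant sign. If it is negative, $c_i$ is constant. If it is positive, $c_i$ is the convex non-increasing function $w_if_i$ applied to the concave function $\min\{d_i,u_i\}$, and so it is convex. $\square$

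We now select the solution used in all our proofs. For $X=(x_1,\dots,x_p)\in G^p$ with $x_j=(e_j,t_j)$, let

$$
\Phi(X)=\sum_{j=1}^p t_j(1-t_j).
$$

Each term vanishes at the nodes, so $\Phi$ is well defined and continuous. By compactness, we may **fix an optimal $X$ that minimizes $\Phi$ among all optimal solutions.** Call facility $j$ *free* if $x_j\notin V\cup L$.

Number the customers so that the values $a_i=c_i(X)$ satisfy $a_1\le\dots\le a_n$. A value is *critical* if it equals $a_b$ for some descent $b$. For each customer $i$, choose one facility $j(i)$ with $c_i(x_{j(i)})=a_i$. We say that $j(i)$ *serves* $i$.

If $j(i)$ is free and $a_i>0$, let $s_i$ be the right derivative of $c_i$ at $x_{j(i)}$ with respect to $t$. Otherwise let $s_i=0$. Whenever $j(i)$ is free,

$$
c_i(x_{j(i)}+\tau)\ \ge\ a_i+s_i\tau\qquad\text{for small }|\tau|. \tag{1}
$$

This follows from Lemma 2.1 if $a_i>0$, and from $c_i\ge0$ if $a_i=0$. Furthermore,

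$$
j(i)=j(k)=j,\quad a_i=a_k,\quad x_j\notin EQ_{ik}\quad\Longrightarrow\quad s_i=s_k. \tag{2}
$$

Only the case where $i\ne k$, $j$ is free and $a_i>0$ needs checking. There $w_i,w_k>0$, and $x_j$ lies in $\{c_i=c_k\}$ but not on its boundary. Thus $c_i$ and $c_k$ agree near $x_j$.

The next lemma says that no motion of the free facilities preserves all critical ties between the supporting lines in (1).

**Lemma 2.2** *Let $h\in\mathbb R^p$ satisfy $h_j=0$ for every facility $j$ that is not free, and put $\delta_i=s_ih_{j(i)}$. Suppose that $\delta_i=\delta_k$ whenever $a_i=a_k$ is a critical value. Then $h=0$.*

**Proof**
For small $|\varepsilon|$, let $X^\varepsilon$ arise from $X$ by moving each free facility $j$ to $x_j+\varepsilon h_j$. Put $z_i=a_i+\varepsilon\delta_i$. Then $c_i(X^\varepsilon)\ge z_i$, by (1) if $j(i)$ is free, and because $j(i)$ does not move otherwise.

If $b$ is a descent and $i\le b<k$, then $z_i\le z_k$ for small $|\varepsilon|$. Indeed, either $a_i<a_k$, or $a_i=a_b=a_k$ and $\delta_i=\delta_k$. Hence $z$ can be sorted by sorting each block separately. The monotonicity of $M$ and the rearrangement inequality in each block give

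$$
g(X^\varepsilon)\ \ge\ M(z)\ \ge\ \sum_{i=1}^n\lambda_iz_i\ =\ g(X)+\varepsilon\sum_{i=1}^n\lambda_i\delta_i. \tag{3}
$$

Thus $g(X^\varepsilon)+g(X^{-\varepsilon})\ge2g(X)$, so both $X^{\varepsilon}$ and $X^{-\varepsilon}$ are optimal. Since

$$
\Phi(X^\varepsilon)+\Phi(X^{-\varepsilon})=2\Phi(X)-2\varepsilon^2\sum_{j=1}^p h_j^2,
$$

the choice of $X$ forces $h=0$. $\square$

**Proof of Theorem 2.1**
If $x_1\notin V\cup L\cup EQ$, then (2) shows that $h=(1)$ satisfies the hypothesis of Lemma 2.2, a contradiction. $\square$

## 3 Multi Facility

Now let $p$ be arbitrary. We keep the solution $X$ and the notation of Section 2, and begin with modeling vectors that have no descent.

**Theorem 3.1** *Let $w\ge0$ and $0\le\lambda_1\le\dots\le\lambda_n$, and let all $f_i$ be convex and continuous. Then $V\cup L$ is an FDS.*

**Proof**
There are no critical values. If facility $j$ were free, the $j$-th unit vector would contradict Lemma 2.2. $\square$

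**Remark:** In [1], Theorem 3.1 is stated without continuity. All our proofs cover that case, since continuity of the $f_i$ is used only to select $X$. A convex non-increasing $f_i$ can be discontinuous only through a downward jump immediately after $l_i$. Hence the $c_i$ and $g$ are upper semicontinuous, and the optimal solutions still form a non-empty compact set.

### 3.1 A Dominating Set for Modeling Vectors with One Descent

Let $\Lambda^b$ be the set of modeling vectors whose only descent is $b$, i.e.,

$$
\lambda_1\le\dots\le\lambda_b,\qquad \lambda_b>\lambda_{b+1},\qquad \lambda_{b+1}\le\dots\le\lambda_n .
$$

The statement of the main theorem uses two notions from [1].

**Definition 3.1 (Ranges).** For $S\subset G$, let

$$
R(S)=\{c_i(x)\mid x\in S\cap(V\cup L),\ 1\le i\le n\}\ \cup\ \{c_i(x)\mid x\in S\cap EQ_{ik},\ 1\le i,k\le n\}.
$$

The set of all ranges is $R=R(G)$.

**Definition 3.2 (Extreme points).** For $Q\subset\mathbb R$, let

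$$
EP(Q)=\{x\in G\mid c_i(x)\in Q\text{ for some } i\}.
$$

**Theorem 3.2** *Let $w,\lambda\ge0$ and $\lambda\in\Lambda^b$, and let all $f_i$ be convex and continuous. For every $p\geq 1$ there is an optimal solution $S$ with*

$$
S\cap(V\cup L\cup EQ)\ne\emptyset\qquad\text{and}\qquad S\subset EP(R(S))\subset EP(R).
$$

*If $p\le n$, then $S$ can be chosen to consist of $p$ distinct points.*

**Proof**
Let $S=\{x_1,\dots,x_p\}$. The only critical value is $r=a_b$. Put $I=\{i\mid a_i=r\}$.

1. *Every free facility $j$ serves a customer $i_j\in I$ with $s_{i_j}\neq0$.*

   Otherwise, let $h$ be the $j$-th unit vector. Then $\delta_i=0$ for all $i\in I$, which contradicts Lemma 2.2.

2. *If some facility is free, then $r\in R(S)$.*

   Suppose $r\notin R(S)$. Let $i\in I$ and $j=j(i)$. Since $c_i(x_j)=r$, Definition 3.1 shows that $j$ is free and that $x_j\notin EQ_{ik}$ for all $k$. So $s_i=s_{i_j}$ by (2). Now put $h_j=1/s_{i_j}$ for every free $j$, and $h_j=0$ otherwise. Then $h\ne0$ and $\delta_i=1$ for all $i\in I$, which contradicts Lemma 2.2.

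By these two steps, every free facility lies in $EP(R(S))$. The other facilities lie in $S\cap(V\cup L)$, which is contained in $EP(R(S))$ by definition. Thus $S\subset EP(R(S))\subset EP(R)$. In particular $R(S)\ne\emptyset$, so $S$ meets $V\cup L\cup EQ$. Finally, completing $S$ to $p$ distinct points with unused nodes preserves optimality and both conclusions. $\square$

We now turn to the size of the candidate set. The set $EP(R)$ may contain whole subedges, because a coverage function can be constant on them. Step 1 shows that a free facility is needed only at points where, for some $i$, we have $c_i=r$ and the right derivative of $c_i$ is non-zero.

A convex function on an open interval has at most two such points for a given $r$: if it takes the value $r$ three times, it is constant between the first and third point. Since $G\setminus(V\cup L_i)$ consists of at most $3m$ subedges, we obtain a dominating set with at most

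$$
|V\cup L|+6mn\,|R|
$$

points. It is finite whenever $EQ$ is finite. For linear decay functions, each $c_i$ has a bounded number of linear pieces per edge. Then $|R|=O(mn^2)$, and the FDS has $O(m^2n^3)$ points.

The following example shows why the proof works with supporting lines.

**Example 3.1** Suppose that facilities at positions $x,y\in(0,1)$ give two customers the coverage values $x^2$ and $y$, and that the first facility gives a third customer the value $x$. Keeping the first two customers tied at a common value $r$ requires $x=\sqrt r$ and $y=r$. The third coverage is then strictly concave in $r$, although every coverage is convex in the position of its facility. Lemma 2.2 avoids this difficulty, since it keeps only the lower bounds $z_i$ tied.

We close with two comments on the statement in [1].

**Remark:** For $p>n$, placing a facility at every node is optimal, and distinct locations cannot be required in general. On a single edge of unit length, take $w_i=1$, $l_i=0$, $u_i=2$ and $f_i(t)=1-t/2$. Then $EP(R)$ consists of the two nodes and the midpoint, so it does not contain four distinct points.

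**Remark:** Example 3.2 in the report version of [1] is meant to show that the theorem fails for general modeling vectors. The vector printed there, $(0,1,0,1,1)$, belongs to $\Lambda^2$, so Theorem 3.2 does apply to it.

## 4 Summary

For non-negative weights and convex decay, we derived three discretization theorems of [1] from the single inequality (3). With one facility, it places an optimal location in $V\cup L\cup EQ$. With no descent, it places all facilities in $V\cup L$. With one descent, moving one free facility shows that it serves a customer at the critical value, and moving all free facilities together shows that this value is a range of the solution.

Lemma 2.2 holds for any number of descents. It may therefore be a useful starting point for other classes of modeling vectors, within the limits set by [7].
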